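\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{On two-valued estimation and optimal confidence regions in optional regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression with a vector parameter, adaptive regressors and optional martingale errors when the Lai--Wei condition $\lambda_{\min}/\log\lambda_{\max}\to\infty$ fails. We show that there is a second threshold, near $\sqrt{\log\lambda_{\max}}$. Over planar designs with $\lambda_{\min}$ at least of order $\psi(\log\lambda_{\max})$, the parameter can be recovered up to two candidates if and only if $\int^\infty(\psi(s)/s)^2ds=\infty$. Otherwise a whole line of parameters may remain indistinguishable. With $k$ weakly excited directions the pair is replaced by an ellipsoidal surface of dimension $k-1$. For sequential estimation at information level $H$ in the plane, an explicit pair of estimators has normalized risk of order $\sqrt{\log H}$. A single estimator cannot do better than $\log H$, and no fixed number of estimators improves on the order attained by two. In every dimension we find the minimax order of the volume of confidence regions, and we prove that convex regions do not attain it.
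\end{abstract}

\section{Introduction}

In time series, control and sequential design, the regressors of a linear model are generated by its own past. Writing the observations as a semimartingale allows such models to be treated together, in discrete and continuous time (see \cite{mel96}, \cite{melnov}). Abdelghani, Melnikov and Pak \cite{amp} carried this approach over to optional semimartingales, for which the filtration need not be right-continuous. Their parameter is a scalar. In that case the way the regressors were chosen does not matter: under a variance bound on the errors, the least squares (LS) estimator is strongly consistent once the information diverges, and stopping at information level $H$ gives a variance of order $1/H$.

For a vector parameter both statements fail. Lai and Wei \cite{lw} proved strong consistency under the condition $\lambda_{\min}/\log\lambda_{\max}\to\infty$ on the information matrix, and showed that the LS-estimator may have a wrong limit when this ratio stays bounded. The guaranteed-accuracy estimators of Galtchouk and Konev \cite{gk} need a slightly stronger condition. The same logarithm appears in the radius of the self-normalized confidence ellipsoids \cite{aps11}, \cite{pls}. Lattimore \cite{lat} and Khamaru et al.\ \cite{kh} proved lower bounds showing that point estimators and confidence intervals cannot avoid it. Yet the borderline is a natural regime, since efficient stochastic approximation schemes spread their design points by exactly a logarithmic amount \cite{lr}. We ask what the data determine at this borderline and below it. Much of the uncertainty described by the usual ellipsoid turns out to be an artifact of insisting on a single point or a convex set.

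The first part of the paper concerns strong consistency. Let $\lambda_{\min}$ be at least of order $\psi(\log\lambda_{\max})$, where
\begin{equation}\label{test}
\int_1^\infty\Big(\frac{\psi(s)}{s}\Big)^2ds=\infty ;
\end{equation}
for instance, $\psi(s)=\sqrt s$. In dimension two, and in any dimension when only one direction is weakly excited, we construct two estimators such that the nearer one converges to the parameter. With $k$ weak directions the parameter is located on an ellipsoidal surface of dimension $k-1$. Both this shape and the test \eqref{test} are exact. When the integral converges, a whole $k$-dimensional plane may remain indistinguishable.

The second part concerns sequential estimation. We stop when the trace of the information matrix reaches $H$, and measure distances and volumes in the metric of that matrix. For a parameter in $\R^d$ the minimax orders are as follows.
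\begin{center}
\begin{tabular}{ll}
\hline
quadratic risk of one estimator, $d=2$ & $\log H$\\
quadratic risk of the best of $m$ estimators, $m\ge2$ fixed, $d=2$ & $(\log H)^{1/2}$\\
volume of a convex confidence region & $(\log H)^{(d-1)/2}$\\
volume of an arbitrary confidence region, $d=2$ & $(\log H)^{1/4}$\\
volume of an arbitrary confidence region, $d\ge3$ & $(\log H)^{(d-2)/2}$\\
\hline
\end{tabular}
\end{center}
The first line is the effect found in \cite{kh}, \cite{lat}. The self-normalized ellipsoid has volume of order $(\log H)^{d/2}$.

Our main tool is the martingale obtained by multiplying prediction errors by observation errors. It occurs as a remainder in the recursion of \cite{lw} and in Wei's analysis of cumulative prediction errors \cite{wei}, and it is bounded from one side in \cite{aps12} to obtain a solid ellipsoid. We use it as a quadratic estimating equation, which confines the parameter to a thin shell. The lower bounds use an initial enlargement of a Gaussian filtration, a classical device (see \cite{jeu}). To our knowledge, the two-valued estimators, the test \eqref{test} and the volume exponents are new.

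Section 2 describes the model and the estimating equation. Section 3 proves strong consistency, and Section 4 treats sequential estimators and confidence regions. Section 5 contains the matching lower bounds and examples.

\section{Vector regression model in optional setting}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\PP)$ be a stochastic basis whose filtration need not be right-continuous. We use the optional calculus of \cite{am}, \cite{gal}. For a pair $\varphi=(\varphi^r,\varphi^g)$ with $\varphi^r$ predictable and $\varphi^g$ optional, write
$$\varphi\circ Z_t=\int_{]0,t]}\varphi^r_s\,dZ^r_s+\int_{[0,t[}\varphi^g_s\,dZ^g_{s+}.$$
We observe an increasing strongly predictable process $a$ with $a_{0+}=0$, an $\R^d$-valued pair $f$, $d\ge2$, and the real process
\begin{equation}\label{model}
X_t=(f\circ a_t)^\top\theta+M_t .
\end{equation}
Here $\theta\in\R^d$ is unknown and $M$ is an optional locally square integrable martingale. The information matrix $F_t=ff^\top\circ a_t$ is finite for finite $t$. Throughout we assume that, for some constants $\sigma$ and $b$, almost surely
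\begin{equation}\label{ass}
d\langle M\rangle\le\sigma^2da,\qquad F_{t+}-F_{t-}\preceq b\,(I+F_{t-}),\qquad \tr F_\infty=\infty .
\end{equation}
The symbol $\preceq$ is the order of symmetric matrices. The second condition holds if $a$ is continuous, and in discrete time if the regressors are bounded. Nothing is assumed about the mechanism that produces $f$.

We write $\|z\|_A^2=z^\top Az$. In Sections 2--4, $C$ denotes constants that depend only on $d,b,\sigma$ and an upper bound for $|\theta|$.

From optional calculus we need only the isometry: if $\E\,\varphi^2\circ\langle M\rangle_\infty<\infty$, then
\begin{equation}\label{iso}
\E\,\varphi\circ M_\infty=0,\qquad \E(\varphi\circ M_\infty)^2=\E\,\varphi^2\circ\langle M\rangle_\infty .
\end{equation}

Put $V(t)=I+F_{t+}$ and $Y(t)=f\circ X_{t+}$. We cut the observations into blocks by the wide sense stopping times $S_0=0$,
$$S_n=\inf\big\{t>S_{n-1}:\ \tr\big[V(S_{n-1})^{-1}(V(t)-V(S_{n-1}))\big]\ge1\big\},$$
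which are finite by \eqref{ass}. Let $\mathcal G_n=\mathcal F_{S_n+}$ and
$$V_n=V(S_n),\qquad D_n=V_n-V_{n-1},\qquad \eta_n=Y(S_n)-Y(S_{n-1}),\qquad \xi_n=\eta_n-D_n\theta .$$

\begin{lemma}\label{blocks}
With $B=2+2b$ we have $V_n\preceq BV_{n-1}$ and $\det V_n\ge2^n$. For every square integrable $\mathcal G_{n-1}$-measurable vector $z$,
\begin{equation}\label{md}
\E(z^\top\xi_n\mid\mathcal G_{n-1})=0,\qquad \E(z^\top\xi_n)^2\le\sigma^2\,\E\,z^\top D_nz .
\end{equation}
\end{lemma}

\begin{proof}
The definition of $S_n$ gives $V(S_n-)\preceq2V_{n-1}$, and \eqref{ass} gives $V_n\preceq(1+b)V(S_n-)$. By right-continuity of $V(\cdot)$,
$$\det V_n/\det V_{n-1}\ge1+\tr(V_{n-1}^{-1}D_n)\ge2 .$$
For bounded $z$ the process $z\,\mathbf 1_{]S_{n-1},S_n]}$ is adapted and left-continuous, hence predictable. With $\varphi=\mathbf 1_{]S_{n-1},S_n]}z^\top f$ we have $z^\top\xi_n=\varphi\circ M_\infty$ and $\varphi^2\circ\langle M\rangle_\infty\le\sigma^2z^\top D_nz\le\sigma^2B^n|z|^2$. So \eqref{md} follows from \eqref{iso}, applied to $z\mathbf 1_A$ with $A\in\mathcal G_{n-1}$. Truncation gives the general case.
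\end{proof}

In particular $S_n\to\infty$, and the number of blocks measures the logarithm of the information:
\begin{equation}\label{logn}
d^{-1}n\log2\le\log\lambda_{\max}(V_n)\le n\log B .
\end{equation}

Let $\theta_n=V_n^{-1}Y(S_n)$ be the regularized LS-estimator, with $\theta_0=0$. Given non-random weights $w_1\ge w_2\ge\dots>0$, define the observable function
\begin{equation}\label{Q}
Q_n(z)=\sum_{j=1}^nw_j(\theta_{j-1}-z)^\top(\eta_j-D_jz),\qquad z\in\R^d .
\end{equation}
This is a quadratic polynomial in $z$ whose quadratic part has the matrix $\sum_{j\le n}w_jD_j$. Put
$$\delta_n=\theta_n-\theta,\qquad R_n=\|\delta_n\|^2_{V_n},\qquad p_n=\delta_{n-1}^\top D_n\delta_{n-1}.$$

\begin{lemma}\label{energy}
For $n\ge1$ and $x>0$,
\begin{gather}
\E R_n+\E\sum_{j\le n}p_j\le Cn,\qquad \PP\Big\{\max_{j\le n}R_j>x\Big\}\le\frac{Cn}{x},\label{en1}\\
\E\max_{j\le n}Q_j(\theta)^2\le C\sum_{j\le n}w_j^2 .\label{en2}
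\end{gather}
\end{lemma}

\begin{proof}
We adapt the recursion of \cite{lw} to blocks. Since $V_n\delta_n=-\theta+\sum_{j\le n}\xi_j$, each $\delta_n$ is square integrable, and $V_n\delta_n=V_n\delta_{n-1}+\xi_n-D_n\delta_{n-1}$. Hence
$$R_n=R_{n-1}-p_n+2\delta_{n-1}^\top\xi_n+\|\xi_n-D_n\delta_{n-1}\|^2_{V_n^{-1}} .$$
From $D_n\preceq(1-B^{-1})V_n$ we get $\|D_n\delta_{n-1}\|^2_{V_n^{-1}}\le(1-B^{-1})p_n$. By the inequality $\|u+v\|^2\le(1+B^{-1})\|u\|^2+(1+B)\|v\|^2$, the last term of the recursion is at most $(1-B^{-2})p_n+(1+B)\|\xi_n\|^2_{V_{n-1}^{-1}}$. Summation gives
$$R_n+B^{-2}\sum_{j\le n}p_j\le U_n:=|\theta|^2+2\sum_{j\le n}\delta_{j-1}^\top\xi_j+(1+B)\sum_{j\le n}\|\xi_j\|^2_{V_{j-1}^{-1}} .$$
Applying \eqref{md} to the columns of $V_{j-1}^{-1/2}$, we find $\E\|\xi_j\|^2_{V_{j-1}^{-1}}\le\sigma^2dB$. Thus $U$ is a non-negative submartingale with $\E U_n\le Cn$, and \eqref{en1} follows.

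Next, $Q_n(\theta)=\sum_{j\le n}w_j\delta_{j-1}^\top\xi_j$ is a martingale with second moment at most $\sigma^2\sum_{j\le n}w_j^2\,\E p_j$. The weights do not increase, so summation by parts and \eqref{en1} bound this by $C\sum_{j\le n}w_j^2$. Doob's inequality gives \eqref{en2}.
\end{proof}

For unit weights, $Q_n(z)$ and $\|z-\theta_n\|^2_{V_n}$ have essentially the same quadratic part. At $z=\theta$ the second may be of order $n$, while the first is of order $\sqrt n$. All our upper bounds come from this difference.

\begin{remark}\label{stopped}
Let $\tau$ be a wide sense stopping time. If every $S_n$ is replaced by $S_n\wedge\tau$, both lemmas remain true with the same proofs, except for the lower bound on $\det V_n$.
\end{remark}

\section{Strong consistency}

Let $\lambda_1(t)\le\dots\le\lambda_d(t)$ be the eigenvalues of $F_{t+}$, and let $L_t=\log(e+\lambda_d(t))$. A \emph{rate function} is an unbounded non-decreasing function $\psi$ on $[1,\infty)$ such that $\psi(1)=1$ and $\psi(s)/s$ does not increase. For such $\psi$ and $1\le k\le d-1$, consider the event
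\begin{equation}\label{exc}
\Omega_{\psi,k}=\Big\{\liminf_{t\to\infty}\frac{\lambda_1(t)}{\psi(L_t)}>0,\quad \limsup_{t\to\infty}\frac{\lambda_{k+1}(t)}{L_t\log^2L_t}=\infty\Big\}.
\end{equation}
The second condition says that at most $k$ directions are weakly excited. It holds automatically for $k=d-1$.

A \emph{$(k-1)$-ellipsoid} is a set $\{z+\Lambda s:\ s\in\R^k,\ |s|=1\}$, where $z\in\R^d$ and $\Lambda$ is a $d\times k$ matrix of rank $k$. It is a surface of dimension $k-1$, and a $0$-ellipsoid is a pair of points. We call it rational if $z$ and $\Lambda$ are rational, and we fix an enumeration of the rational ones.

In this section $\psi$ satisfies \eqref{test}. In \eqref{Q} take $w_j=\psi(j)/j$, so that $N_n=\sum_{j\le n}w_j^2\to\infty$. Define
$$T_n(z)=\max_{1\le j\le n}\max\Big\{\frac{\|z-\theta_j\|^2_{V_j}}{j\log^2(j+1)},\ \frac{|Q_j(z)|}{\sqrt{N_j}\,\log(N_j+1)}\Big\},\qquad T_\infty=\sup_nT_n .$$
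The points of $\mathcal C=\{z:T_\infty(z)<\infty\}$ will be called candidates.

\begin{lemma}\label{tail}
$\PP\{T_\infty(\theta)>K\}\le C/K$ for $K\ge1$. In particular $\theta\in\mathcal C$ (a.s.).
\end{lemma}

\begin{proof}
Let $i\ge1$. By \eqref{en1}, the first ratio exceeds $K$ for some $j\in[2^{i-1},2^i)$ with probability at most $C/(Ki^2)$. By \eqref{en2}, the second ratio exceeds $K$ for some $j$ with $N_j\in[2^{i-1},2^i)$ with probability at most $C/(K^2i^2)$. Sum over $i$.
\end{proof}

\begin{lemma}\label{geom}
On $\Omega_{\psi,k}$ the set $\mathcal C$ is contained in a $(k-1)$-ellipsoid.
\end{lemma}

\begin{proof}
The argument is pathwise, and its constants may depend on the path. We may assume that $\mathcal C$ is not empty.

If $z,z'\in\mathcal C$, then $\|z-z'\|^2_{V_n}=O(n\log^2n)$. The same bound therefore holds uniformly for unit vectors in the linear span of all such differences. If this span had dimension greater than $k$, the minimax principle for eigenvalues would give $\lambda_{k+1}(S_n)=O(n\log^2n)$. By \eqref{logn} and monotonicity in $t$, this contradicts \eqref{exc}. So $\mathcal C$ lies in an affine subspace $\Pi$ of dimension $k$.

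By \eqref{logn}, \eqref{exc} and the monotonicity of $\psi(s)$ and $\psi(s)/s$, there is $c>0$ with $V_j\succeq c\,\psi(j)I$ for all $j\ge1$. Put $\psi(0)=0$. Summing by parts twice,
$$I+\sum_{j\le n}w_jD_j=\sum_{j<n}(w_j-w_{j+1})V_j+w_nV_n\succeq c\sum_{j\le n}w_j\big(\psi(j)-\psi(j-1)\big)I .$$
Moreover,
$$\sum_{j\le n}w_j\big(\psi(j)-\psi(j-1)\big)\ge\sum_{j\le n}\frac{\psi(j)^2-\psi(j-1)^2}{2j}\ge\sum_{j\le n}\frac{\psi(j)^2}{2j(j+1)}\ge\frac{N_n}{4}.$$
Thus the quadratic part of $Q_n$ is at least $(cN_n/4-1)|z|^2$.

Regard evaluations at points of $\mathcal C$ as linear functionals on the finite-dimensional space of polynomials of degree at most two. Choose $z_1,\dots,z_r\in\mathcal C$ whose evaluations form a basis of the span of these functionals, and polynomials $\phi_1,\dots,\phi_r$ of degree at most two with $\phi_i(z_j)=\mathbf 1_{\{i=j\}}$. The polynomial
$$P_n=Q_n-\sum_{i\le r}Q_n(z_i)\,\phi_i$$
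vanishes at $z_1,\dots,z_r$, and hence on all of $\mathcal C$. Since the $z_i$ are candidates, $Q_n(z_i)=O(\sqrt{N_n}\log N_n)=o(N_n)$. So for large $n$ the quadratic part of $P_n$ is positive definite. For such $n$ the set $\{z\in\Pi:P_n(z)=0\}$ is a $(k-1)$-ellipsoid or a single point, and it contains $\mathcal C$.
\end{proof}

\begin{theorem}\label{cons}
Let $\psi$ be a rate function satisfying \eqref{test}, and let $1\le k\le d-1$. There are $(k-1)$-ellipsoids $\mathcal E(t)$, computed from $\psi$, $k$ and the observations on $[0,t]$, such that in every model \eqref{model}, \eqref{ass}
$$\dist(\theta,\mathcal E(t))\to0\quad\text{a.s. on }\Omega_{\psi,k}\quad(t\to\infty).$$
In particular, for $d=2$ there are two estimators $\theta^+(t)$, $\theta^-(t)$ such that
$$\min_\pm|\theta^\pm(t)-\theta|\to0\quad\text{a.s. on }\Big\{\liminf_{t\to\infty}\lambda_1(t)/\psi(L_t)>0\Big\}.$$
\end{theorem}

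\begin{proof}
For fixed $K$ the sets $\mathcal C_n(K)=\{z:T_n(z)\le K\}$ are compact and decrease to a subset of $\mathcal C$. Let $A_n(K,\varepsilon)$ be the event that $\mathcal C_n(K)$ lies in the open $\varepsilon$-neighbourhood of some rational $(k-1)$-ellipsoid. For a fixed ellipsoid this inclusion means that the minimum of $T_n$ over a fixed closed set exceeds $K$. So the event is measurable with respect to the first $n$ blocks. Lemma \ref{geom} and compactness show that
\begin{equation}\label{event}
\text{on }\Omega_{\psi,k},\text{ for all }K,\varepsilon>0,\text{ the event }A_n(K,\varepsilon)\text{ occurs for all large }n.
\end{equation}
Let $K_n$ be the largest positive integer $K\le n$ for which $A_n(K,1/K)$ occurs, and let $\mathcal E_n$ be the first rational ellipsoid that realizes this event. If there is no such $K$, take any fixed ellipsoid. By \eqref{event}, $K_n\to\infty$ on $\Omega_{\psi,k}$. As soon as $K_n\ge T_\infty(\theta)$ we have $\dist(\theta,\mathcal E_n)<1/K_n$, and $T_\infty(\theta)$ is finite by Lemma \ref{tail}. It remains to put $\mathcal E(t)=\mathcal E_n$ for $S_n<t\le S_{n+1}$.
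\end{proof}

\begin{remark}\label{jumps}
The estimator does not use $\sigma$, $b$ or a bound for $|\theta|$. The second condition in \eqref{ass} may also be replaced by $\sup_t\tr(F_{t+}-F_{t-})<\infty$ (a.s.). Indeed, put $\chi^r=(1+|f^r|^2\Delta a)^{-1/2}$ and $\chi^g=(1+|f^g|^2\Delta^+a)^{-1/2}$, and apply the theorem to $(\chi\circ X,\chi f,\chi\circ M)$. This model satisfies \eqref{ass} with $b=2$. Its information matrix lies between $cF$ and $F$ for a random $c>0$, so $\Omega_{\psi,k}$ is unchanged.
\end{remark}

\section{Sequential estimators}

Suppose that $\sigma$, $b$ and a bound for $|\theta|$ are known. Then condition \eqref{test} also gives a prescribed accuracy in finite time.

\begin{theorem}\label{fixed}
Let $\psi$ and $k$ be as in Theorem \ref{cons}. For $\varepsilon>0$ and $\gamma\in(0,1)$ there are a wide sense stopping time $\tau$, finite on $\Omega_{\psi,k}$, and a $(k-1)$-ellipsoid $\mathcal E$ computed from the observations up to $\tau+$, such that
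$$\PP\{\tau<\infty,\ \dist(\theta,\mathcal E)\ge\varepsilon\}\le\gamma .$$
\end{theorem}

\begin{proof}
By Lemma \ref{tail}, choose $K$ with $\PP\{T_\infty(\theta)>K\}\le\gamma$. Stop at the first $S_n$ for which $A_n(K,\varepsilon)$ occurs, and report the first ellipsoid that realizes this event. The stopping time is finite on $\Omega_{\psi,k}$ by \eqref{event}. If $T_\infty(\theta)\le K$, then $\theta\in\mathcal C_n(K)$, so $\dist(\theta,\mathcal E)<\varepsilon$.
\end{proof}

We now give an estimator in closed form, with a mean square bound that needs no condition on $\lambda_1$. For $H\ge d+1$ put $\ell=\log H$, and take the vector version of the stopping rule of \cite{amp}, \cite{melnov}:
$$\tau_H=\inf\{t:\tr V(t)\ge H\},\qquad V=V(\tau_H),\qquad\hat\theta=V^{-1}Y(\tau_H).$$
Then $H\le\tr V\le(1+b)H$. If $S_n<\tau_H$, then $2^n\le\det V(S_n)<H^d$. Hence $n_H=\lceil d\log_2H\rceil$ blocks exhaust the observations. In the rest of this section the blocks are stopped at $\tau_H$, as in Remark \ref{stopped}. Define
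$$Q(z)=|z|^2+\sum_{j\le n_H}(\theta_{j-1}-z)^\top(\eta_j-D_jz).$$
The quadratic part of $Q$ is $\|z\|_V^2$.

Let $v$ be a measurably chosen unit eigenvector for the largest eigenvalue of $V$, and let $\Pi=\hat\theta+v^\perp$. Denote by $z'$ the orthogonal projection of $z$ on $\Pi$; it is the same for the Euclidean norm and for $\|\cdot\|_V$. If $z_0$ minimizes $Q$ on $\Pi$, then $Q(z)=\|z-z_0\|_V^2+Q(z_0)$ for $z\in\Pi$. Our estimator is
$$\widehat{\mathcal E}_H=\big\{z\in\Pi:\ \|z-z_0\|^2_V=\max(-Q(z_0),0)\big\}.$$
For $d=2$ it consists of the two roots $\theta_H^\pm$ of the equation $Q=0$ on the line through $\hat\theta$ in the least excited direction. If there are no real roots, both estimators equal $z_0$. We also define the region
$$\mathcal D_H(K)=\big\{z:\ \|z-z'\|_V^2\le K,\quad|Q(z')|\le K\sqrt\ell,\quad\|z'-z_0\|^2_V\le K\ell\big\}.$$
Write $\vol_V=\sqrt{\det V}\,\vol$ for the volume in the metric of $V$, and put
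$$\nu_2=\tfrac14,\qquad\nu_d=\tfrac{d-2}2\quad(d\ge3).$$

\begin{theorem}\label{seq}
In every model \eqref{model}, \eqref{ass}, for all $H\ge d+1$ and $K\ge1$,
$$\E\min_{z\in\widehat{\mathcal E}_H}\|z-\theta\|_V^2\le C\sqrt{\log H},$$
$$\PP\{\theta\notin\mathcal D_H(K)\}\le C/K,\qquad\vol_V\mathcal D_H(K)\le CK^{d/2}(\log H)^{\nu_d}.$$
Omitting the middle constraint in $\mathcal D_H(K)$ gives a convex region with $\vol_V\le CK^{d/2}(\log H)^{(d-1)/2}$.
\end{theorem}

\begin{proof}
Put $\delta=\hat\theta-\theta$. Since $V\delta=-\theta+\sum_j\xi_j$, \eqref{md} gives $\E|V\delta|^2\le CH$. Also $\lambda_{\max}(V)\ge H/d$. Therefore
\begin{equation}\label{b1}
\E\|\theta-\theta'\|_V^2=\E\,\frac{(v^\top V\delta)^2}{\lambda_{\max}(V)}\le C .
\end{equation}
Differentiation gives $\nabla Q(\theta)=\theta-V\delta-\sum_jD_j\delta_{j-1}$. By the Cauchy--Schwarz inequality, $|u^\top\sum_jD_j\delta_{j-1}|\le\|u\|_V(\sum_jp_j)^{1/2}$ for every $u$. So \eqref{en1} yields
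\begin{equation}\label{b2}
\E\|\nabla Q(\theta)\|^2_{V^{-1}}\le3\,\E\Big(|\theta|^2+R_{n_H}+\sum_{j\le n_H}p_j\Big)\le C\ell .
\end{equation}
By \eqref{en2} with unit weights, $\E|Q(\theta)|\le C\sqrt\ell$. Taylor's formula gives
$$|Q(\theta')|\le|Q(\theta)|+\|\nabla Q(\theta)\|_{V^{-1}}\|\theta-\theta'\|_V+\|\theta-\theta'\|_V^2 ,$$
and with \eqref{b1} and \eqref{b2} we obtain
\begin{equation}\label{b3}
\E|Q(\theta')|\le C\sqrt\ell .
\end{equation}
Let $\varrho=\max(-Q(z_0),0)$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$,
$$\min_{z\in\widehat{\mathcal E}_H}\|z-\theta\|_V^2=\|\theta-\theta'\|_V^2+\big(\|\theta'-z_0\|_V-\sqrt\varrho\big)^2\le\|\theta-\theta'\|_V^2+|Q(\theta')| .$$
This proves the first assertion.

The point $z_0$ is the projection on $\Pi$ of the global minimizer $\theta-\frac12V^{-1}\nabla Q(\theta)$ of $Q$. Hence $\E\|\theta'-z_0\|_V^2\le C\ell$ by \eqref{b2}. Together with \eqref{b1}, \eqref{b3} and Markov's inequality, this gives the coverage probability.

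In coordinates orthonormal for $V$, the region $\mathcal D_H(K)$ is the product of an interval of length $2\sqrt K$ and a set $\{s\in\R^{d-1}:|s|^2\in J\}$. Here $J\subseteq[0,K\ell]$ is an interval of length at most $2K\sqrt\ell$. The volume of this set is a constant times $\int_Jx^{(d-3)/2}dx$. The integral is at most $C(K\sqrt\ell)^{1/2}$ for $d=2$, and at most $2K\sqrt\ell\,(K\ell)^{(d-3)/2}$ for $d\ge3$. Without the middle constraint, $J=[0,K\ell]$.
\end{proof}

For the LS-estimator itself, \eqref{en1} gives $\E\|\hat\theta-\theta\|_V^2\le C\log H$.

\section{Lower bounds and examples}

A \emph{Gaussian feedback model} is a discrete-time model
$$y_t=x_t^\top\theta+\epsilon_t,\qquad|x_t|^2\le2,\qquad t=1,2,\dots,$$
in which $x_t$ is drawn by some randomized rule from the earlier observations, and $\epsilon_t$ is standard normal and independent of $x_1,y_1,\dots,y_{t-1},x_t$. It is a case of \eqref{model}, \eqref{ass} with $a_t=\lfloor t\rfloor$, $\sigma=1$ and $b=2$. As in the previous sections, the statistician sees the regressors but is not told the rule. We show that our results cannot be improved even in this class.

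The idea is to construct one law of the data that is compatible with many parameters. Fix integers $k,n_0\ge1$, a number $g\in\{\frac12,1\}$ and a non-increasing sequence $\rho_t\in(0,1]$. Constants in this section may depend on $d$ and $n_0$. Put
$$\kappa_t=\frac1{t+n_0},\qquad q_t=\kappa_t-\kappa_{t+1}=\kappa_t\kappa_{t+1},\qquad\bar\rho_t=\frac1{\kappa_t}\sum_{j\ge t}\rho_jq_j\le\rho_t .$$
Under a reference measure $\PP^*$, let $\zeta_t\in\R$ and $\omega_t\in\R^k$ be independent standard normal variables, and define
$$\mu_t=g\sum_{j<t}\sqrt{q_j}\,\zeta_j,\qquad u_t=\sum_{j<t}\sqrt{\rho_jq_j}\,\omega_j,\qquad y_t=\mu_t+\zeta_t,\qquad x_t=(1,u_t).$$
The limits $\mu_\infty$ and $u_\infty$ exist and are functions of the data. For $\alpha\in\R^k$ put
$$\beta_\alpha=\mu_\infty-\alpha^\top u_\infty,$$
and let $\PP^*_\alpha$ be the law of the sequence $(\beta_\alpha,u_1,y_1,u_2,y_2,\dots)$.

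Define a second law $\PP_\alpha$ of a sequence $(\beta,u_1,y_1,\dots)$ as follows. The law of $\beta$, and the conditional law of each $u_t$ given the preceding coordinates, are those of $\PP^*_\alpha$. The conditional law of $y_t$ is $N(\beta+\alpha^\top u_t,1)$. Both $\PP^*_\alpha$ and $\PP_\alpha$ are Gaussian. Conditionally on $\beta$, the law $\PP_\alpha$ is a regression with parameter $(\beta,\alpha)$, standard normal errors and a randomized feedback rule.

\begin{lemma}\label{kl}
For $n\le\infty$, the relative entropy of $\PP^*_\alpha$ with respect to $\PP_\alpha$, restricted to $\beta$ and the first $n$ observations, is at most
$$4\sum_{t\le n}\kappa_t\big(|\alpha|^2\bar\rho_t-g(1-g)\big)^2+\frac1{n_0}.$$
If this is finite for $n=\infty$, then the two laws are equivalent.
\end{lemma}

\begin{proof}
Under $\PP^*$ consider
$$Z_t=\beta_\alpha+\alpha^\top u_t-\mu_t=\sum_{j\ge t}\sqrt{q_j}\,\big(g\zeta_j-\sqrt{\rho_j}\,\alpha^\top\omega_j\big).$$
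The pair $(Z_t,\zeta_t)$ is independent of $u_1,y_1,\dots,y_{t-1},u_t$. The variance of $Z_t$ is $s_t=\kappa_t(g^2+|\alpha|^2\bar\rho_t)$, and its covariance with $\zeta_t$ is $g_t=g\sqrt{q_t}$. So, given the preceding coordinates, $y_t-\mu_t$ has the law $N(g_tZ_t/s_t,\,1-g_t^2/s_t)$ under $\PP^*_\alpha$, and the law $N(Z_t,1)$ under $\PP_\alpha$.

Note that $g_t^2/s_t\le\kappa_t\le\frac12$, and that $-x-\log(1-x)\le x^2$ on $[0,\frac12]$. By the chain rule the relative entropy is at most
$$\sum_{t\le n}\Big(\frac{(s_t-g_t)^2}{2s_t}+\frac{\kappa_t^2}2\Big).$$
Here $s_t-g_t=\kappa_t\big(|\alpha|^2\bar\rho_t-g(1-g)\big)+g(\kappa_t-\sqrt{q_t})$, with $0\le\kappa_t-\sqrt{q_t}\le\kappa_t^2$ and $s_t\ge g^2\kappa_t$. The $t$-th term is therefore at most $4\kappa_t(|\alpha|^2\bar\rho_t-g(1-g))^2+\kappa_t^2$, and $\sum_t\kappa_t^2\le1/n_0$.

Finite relative entropy excludes singularity. By the Feldman--H\'ajek theorem (see \cite{bog}), two Gaussian laws that are not singular are equivalent.
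\end{proof}

To obtain bounded regressors, let $\Gamma=\{\sup_t|u_t|\le1\}$. By Doob's inequality $\PP^*(\Gamma)\ge1-k/n_0$. Define the Gaussian feedback model $\mathsf M(\beta,\alpha)$, with $d=k+1$ and $\theta=(\beta,\alpha)$, by running $\PP_\alpha$ with $\beta$ held fixed. From the first time that a value $|u_t|>1$ is proposed, use instead the regressors $(1,0),(1,e_1),\dots,(1,e_k)$ in cyclic order, where the $e_i$ are the coordinate vectors. On $\Gamma$, the mixture of these models over $\beta$ coincides with $\PP_\alpha$.

\begin{lemma}\label{info}
Under $\PP^*$ there are independent vectors $h_j\sim N(0,v_jI)$ in $\R^k$, $j\ge1$, with $c\rho_{2^{j+1}}\le v_j\le C\rho_{2^j}$, such that $F_n=\sum_{t\le n}x_tx_t^\top$ and $W_n=\sum_{j:\,2^{j+1}\le n}h_jh_j^\top$ satisfy
$$\det F_n\ge n\det W_n,\qquad\text{and on }\Gamma\qquad\lambda_{\min}(F_n)\ge\tfrac13\min\{n,\lambda_{\min}(W_n)\}.$$
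\end{lemma}

\begin{proof}
Let $2^{j/2}h_j$ be the sum of $u_t$ over the second half of $[2^j,2^{j+1})$ minus the sum over the first half. Then
$$h_j=2^{-j/2}\sum_{t=2^j}^{2^{j+1}-2}\min\{t+1-2^j,\ 2^{j+1}-1-t\}\,\sqrt{\rho_tq_t}\;\omega_t ,$$
which gives independence and the bounds on $v_j$. Let $\bar u_n$ be the mean of $u_1,\dots,u_n$. By Bessel's inequality in $\R^n$, for $(s,z)\in\R\times\R^k$,
$$\sum_{t\le n}(s+z^\top u_t)^2\ge n(s+z^\top\bar u_n)^2+z^\top W_nz .$$
The quadratic form on the right has determinant $n\det W_n$. On $\Gamma$ we also have $s^2+|z|^2\le3\big((s+z^\top\bar u_n)^2+|z|^2\big)$.
\end{proof}

A \emph{set estimator} is a non-empty closed set whose distance from each point is a measurable function of the observations. Let $\mathfrak G(\psi,k)$ be the class of Gaussian feedback models in $\R^d$ with $\PP(\Omega_{\psi,k})=1$.

\begin{theorem}\label{lower1}
Let $\psi$ be a rate function and $1\le k\le d-1$. Suppose that set estimators $\mathcal E(n)$ satisfy $\dist(\theta,\mathcal E(n))\to0$ (a.s.) in every model of $\mathfrak G(\psi,k)$. Then in some model of this class, with positive probability, the set
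$$\mathcal E_\infty=\{z:\dist(z,\mathcal E(n))\to0\}$$
contains a $(k-1)$-ellipsoid. If \eqref{test} fails, the same is true with an affine subspace of dimension $k$ in place of the ellipsoid.

Consequently, a strongly consistent estimator with values in $(k-1)$-ellipsoids exists on $\mathfrak G(\psi,k)$ if and only if \eqref{test} holds. For $k=1$, a strongly consistent list of $m$ points exists if and only if $m\ge2$ and \eqref{test} holds.
\end{theorem}

\begin{proof}
First let $d=k+1$, and take $n_0>k$. If \eqref{test} holds, choose
$$g=\tfrac12,\qquad\rho_t=\tfrac14,\qquad\mathcal A=\{\alpha:|\alpha|=1\}.$$
If it fails, choose
$$g=1,\qquad\rho_t=\frac{\psi(1+\log t)}{1+\log t},\qquad\mathcal A=\R^k .$$
For $\alpha\in\mathcal A$ the series in Lemma \ref{kl} vanishes in the first case. In the second case it converges, because $\sum_t\rho_t^2/t<\infty$. So $\PP_\alpha$ and $\PP^*_\alpha$ are equivalent for all $\alpha\in\mathcal A$.

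In both cases the $v_j$ are bounded, and $\Sigma_J=\sum_{j\le J}v_j\ge c\,\psi(J)\to\infty$. Hence $\sum_jv_j^2/\Sigma_j^2<\infty$, and Kolmogorov's strong law gives $\Sigma_J^{-1}\sum_{j\le J}h_jh_j^\top\to I$ almost surely under $\PP^*$. On $\Gamma$ we have $n\le\lambda_{\max}(F_n)\le2n$. By Lemma \ref{info}, the conditions in \eqref{exc} thus hold $\PP^*$-a.s.\ on $\Gamma$, and by equivalence also $\PP_\alpha$-a.s.\ on $\Gamma$. Outside $\Gamma$ all eigenvalues in $\mathsf M(\beta,\alpha)$ grow linearly. Therefore $\mathsf M(\beta,\alpha)\in\mathfrak G(\psi,k)$ for almost every $\beta$.

By the assumed consistency, $(\beta,\alpha)\in\mathcal E_\infty$ holds $\PP_\alpha$-a.s.\ on $\Gamma$. By equivalence,
$$(\mu_\infty-\alpha^\top u_\infty,\ \alpha)\in\mathcal E_\infty\qquad\PP^*\text{-a.s. on }\Gamma .$$
The measure $\PP^*$ does not depend on $\alpha$, and $\mathcal E_\infty$ is closed. Using a countable dense subset of $\mathcal A$, we see that $\PP^*$-a.s.\ on $\Gamma$ this inclusion holds for all $\alpha\in\mathcal A$ simultaneously. Fix $\alpha_0\in\mathcal A$. The event that $\Gamma$ and all these inclusions hold depends only on the data, and it has positive $\PP_{\alpha_0}$-probability. So it has positive probability in some model $\mathsf M(\beta,\alpha_0)$ of the class. Since $\alpha\mapsto(\mu_\infty-\alpha^\top u_\infty,\alpha)$ is affine and injective, the first two assertions follow.

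If $d>k+1$, set the remaining coordinates of $\theta$ equal to zero. After each observation insert one observation for each of these coordinates, with the coordinate vector as regressor. The inserted data are independent noise, and $\lambda_{k+1}$ grows linearly. The same proof applies.

For the consequences, sufficiency is Theorem \ref{cons}. For lists of $m$ points, $\mathcal E_\infty$ has at most $m$ points, which gives necessity. Finally, suppose that the $\mathcal E(n)$ are $(k-1)$-ellipsoids and that $\mathcal E_\infty$ contains a $k$-plane. Project on this plane and fix a non-degenerate simplex in it. The projected ellipsoids approach all its vertices, so for large $n$ they bound convex bodies that contain a fixed ball about its centre. They then stay away from the centre, which is a contradiction.
\end{proof}

The same construction shows that the orders in Theorem \ref{seq} are exact. Regions are assumed to be jointly measurable in the data and the parameter.

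\begin{theorem}\label{lower2}
Let $\mathfrak G$ be the class of Gaussian feedback models with $|\theta|\le2$. There is $c=c(d)>0$ such that the following holds for all large $H$ and all procedures based on the observations up to $\tau_H$.

(i) If a region $\mathcal D$ covers $\theta$ with probability at least $0.9$ throughout $\mathfrak G$, then in some model of $\mathfrak G$
$$\PP\{\vol_V\mathcal D\ge c(\log H)^{\nu_d}\}\ge\tfrac14 .$$
If $\mathcal D$ is convex, then $\nu_d$ may be replaced by $(d-1)/2$.

(ii) If $d=2$, then any estimators $\theta^{(1)},\dots,\theta^{(m)}$ satisfy
$$\sup_{\mathfrak G}\E\min_{i\le m}\|\theta^{(i)}-\theta\|_V^2\ge c\,m^{-2}\sqrt{\log H}.$$
For $m=1$ the right side may be replaced by $c\log H$.
\end{theorem}

\begin{proof}
(i) Let $k=d-1$, $n=\lceil H\rceil$ and $\ell=\log H$, and note that $\tau_H\le n$ in the models $\mathsf M(\beta,\alpha)$. We use a constant sequence $\rho_t=\rho$ and one of two choices:
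\begin{align*}
\text{(I)}\quad&g=1,&&\rho=\varepsilon\ell^{-1/2},&&\mathcal A=\{|\alpha|\le1\};\\
\text{(II)}\quad&g=\tfrac12,&&\rho=\tfrac14,&&\mathcal A=\{1-\varepsilon\ell^{-1/2}\le|\alpha|^2\le1\}.
\end{align*}
For $\alpha\in\mathcal A$ the bound of Lemma \ref{kl} is at most $8\varepsilon^2+1/n_0$, and the variance of $\beta$ is at most $2/n_0$. Let $\widetilde\PP_\alpha$ be the mixture of the models $\mathsf M(\beta,\alpha)$ with $\beta$ conditioned on $|\beta|\le1$; all these models belong to $\mathfrak G$. By Pinsker's inequality we can fix $\varepsilon$ small and $n_0$ large, depending only on $d$, so that $\PP^*(\Gamma)\ge0.99$ and the following holds. For all $\alpha\in\mathcal A$, the laws of $(\beta,x_1,y_1,\dots,x_n,y_n)$ under $\widetilde\PP_\alpha$ and $\PP^*_\alpha$ differ by at most $0.1$ in total variation.

Under $\PP^*$, draw $\alpha$ uniformly from $\mathcal A$, independently of everything else. (For data with $|x_t|^2>2$ at some $t\le\tau_H$, let $\mathcal D$ be empty.) Then $(\beta_\alpha,\alpha)\in\mathcal D$ with probability at least $0.8$. By Markov's inequality, with probability at least $0.4$ the conditional probability of this event given the first $n$ observations is at least $2/3$.

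Consider the affine map
$$\Phi(\beta,\alpha)=\big(\sqrt n\,(\beta+\alpha^\top u_n-\mu_{n+1}),\ \alpha\big).$$
It is determined by these observations and has determinant $\sqrt n$. The conditional law $\pi_H$ of $\Phi(\beta_\alpha,\alpha)$ is non-random: $\alpha$ is uniform on $\mathcal A$, and given $\alpha$ the first coordinate is centred normal with variance $n(g^2\kappa_{n+1}+|\alpha|^2\rho\kappa_n)$. For large $H$ this variance exceeds $1/8$, so $\pi_H$ has a density bounded by $C/\vol\mathcal A$. Hence, with probability at least $0.4$,
\begin{equation}\label{vol}
\pi_H(\Phi\mathcal D)\ge\tfrac23,\qquad\text{and so}\qquad\sqrt n\,\vol\mathcal D=\vol\Phi\mathcal D\ge c\vol\mathcal A .
\end{equation}

For convex $\mathcal D$ and choice (II) we can say more. The laws $\pi_H$ converge weakly to the product of $N(0,\frac12)$ and the uniform law on the unit sphere of $\R^k$. This limit gives mass at most $\frac12$ to every hyperplane. By tightness and compactness there is $w>0$ such that, for large $H$, every slab of width $w$ has $\pi_H$-mass less than $\frac23$. A convex set contained in no such slab has volume at least $c\,w^d$. So in this case \eqref{vol} improves to $\sqrt n\,\vol\mathcal D\ge c$.

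On $\Gamma$ we have $\tau_H\ge n':=\lfloor(H-d)/2\rfloor$. The matrix $W_{n'}$ is a sum of at least $c\ell$ independent terms $h_jh_j^\top$ with $c\rho\le v_j\le C\rho$. By Chebyshev's inequality, $W_{n'}\succeq c\rho\ell\,I$ with probability tending to one. On this event and $\Gamma$, Lemma \ref{info} gives $\det V\ge cn(\rho\ell)^k$.

Thus, for large $H$, with $\PP^*$-probability at least $0.38$,
$$\vol_V\mathcal D\ge c(\rho\ell)^{k/2}\vol\mathcal A .$$
The right side is of order $\ell^{(d-1)/4}$ for choice (I), which we use when $d=2$. It is of order $\ell^{(d-2)/2}$ for choice (II). For convex $\mathcal D$ and choice (II) the factor $\vol\mathcal A$ is absent, and the order is $\ell^{(d-1)/2}$. For any $\alpha\in\mathcal A$ the same event has $\widetilde\PP_\alpha$-probability at least $0.28$. Hence it has probability at least $\frac14$ in one of the models of that mixture.

(ii) Let $R>0$ be any finite upper bound for the supremum. By \eqref{b1} there is a constant $K$ for which the region
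$$\big\{z:\ \|z-z'\|_V^2\le K,\quad\min_i\|z-\theta^{(i)}\|_V^2\le20R\big\}$$
covers $\theta$ with probability at least $0.9$ throughout $\mathfrak G$. Its volume in the metric of $V$ is at most $Cm\sqrt R$, and it is convex if $m=1$. Now apply (i).
\end{proof}

\begin{remark}
In Theorems \ref{lower1} and \ref{lower2}, different parameters are paired with different feedback rules. This matches the setting of \cite{amp}, \cite{gk}, \cite{lw} and of our upper bounds, where the design mechanism is unspecified. The upper bounds of course remain valid when the rule is known to the statistician. We do not claim that they are sharp in that case.
\end{remark}

We finish with two examples.

\begin{example}\textbf{The example of Lai and Wei.}
Let $y_t=\beta+\alpha u_t+\epsilon_t$, where the errors are independent and identically distributed with mean zero and finite positive variance. Let
$$u_1=0,\qquad u_{t+1}=\bar u_t+c\,\bar\epsilon_t,\qquad c\ne0,$$
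where bars denote running means. It is shown in \cite[Example 1]{lw} that $\lambda_1(n)/\log n$ and $\lambda_2(n)/n$ have finite positive limits, and that the LS-estimator of $\alpha$ converges to the wrong value $\alpha-1/c$. The regressors $u_{t+1}=c\sum_{i\le t}\epsilon_i/i$ converge, so Remark \ref{jumps} applies. Theorem \ref{cons} with $\psi(s)=s$ gives two estimators, the nearer of which converges almost surely to $(\beta,\alpha)$. They use neither $c$ nor the form of the recursion.
\end{example}

\begin{example}\textbf{Three regimes in the plane.}
Let $d=2$, and consider all designs with $\liminf\lambda_1(t)/L_t^p>0$, where $p>0$.
\begin{itemize}
\item If $p>1$, then $\theta_n\to\theta$ (a.s.), since $R_n=O(n\log^2n)$ by Lemma \ref{tail}. This is the classical regime.
\item If $\frac12\le p\le1$, then two estimators are necessary and sufficient for strong consistency.
\item If $p<\frac12$, then no fixed number of estimators suffices, and a whole line of parameters may be compatible with the infinite record.
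\end{itemize}
On a finer scale, for $\psi(s)$ of order $\sqrt s/(\log s)^q$, two estimators suffice exactly when $q\le\frac12$.
\end{example}

\end{document}
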